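\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\qed}{\hfill $\square$ \par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title{
  Divergence-Free Analysis of Stationary Posterior \\
  Samplers: The Exact Correlation Plateau for \\
  Orthogonally Invariant Linear Models
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divergence-free estimators remove the memory from iterative signal recovery, so that orthogonal approximate message passing (OAMP) obeys a scalar state evolution (SE).
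Markov chain samplers of the posterior retain their memory, and their mean-field equations do not reduce to a scalar recursion.
We prove that the SE of OAMP nevertheless determines their long-time limit.
The setting is a linear model with Gaussian noise, a known i.i.d. prior of finite variance, and a right-orthogonally invariant matrix whose spectrum is bounded and convergent.
The sampler is stationary, and the large system limit precedes the long-time limit.
Then half the mean squared displacement per component tends to the error at the best fixed point of the SE.
This holds for the Gibbs sampler, for a stochastic version of iterative thresholding and, when the log-prior has a bounded second derivative, for Langevin dynamics.
Hence, whenever the Bayes error has a limit, the autocovariance decays on a time scale independent of the dimension if and only if that limit is the error at the best fixed point.
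We also show that no estimator, however costly, improves on this fixed point from a noisy or partly erased copy of the signal, if its output is asymptotically insensitive to the noise in that copy.
\end{abstract}

\section{Introduction}

Let an unknown vector $\vec{x}_0\in\R^N$ be observed through
\begin{equation}
  \vec{y}=\vec{A}\vec{x}_0+\vec{\omega},
\end{equation}
with a known matrix $\vec{A}\in\R^{M\times N}$ and noise $\vec{\omega}\sim\mathcal{N}(\vec{0},\sigma_0^2\vec{1})$.
The entries of $\vec{x}_0$ are drawn independently from a prior $p$.
Sparse recovery with a Bernoulli-Gaussian prior and multiuser detection with a binary prior are the standard examples.

The OAMP algorithm of Ma and Ping \cite{Ma2017} alternates a de-correlated linear estimator with a divergence-free non-linear one.
Its SE was proved in \cite{Rangan2019,Takeuchi2020}.
Mimura \cite{Mimura2018} explained it by generating functional analysis (GFA), for Gaussian matrices and the matched filter.
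GFA describes iterative shrinkage-thresholding (IST) by a one-dimensional process with a retarded self-interaction.
He showed that divergence-free estimators make the response function vanish, and the self-interaction with it.

This leaves the algorithms whose response does not vanish.
Among them are the Markov chain samplers of the posterior.
Physicists solve their GFA equations at long times by an ansatz that goes back to the theory of glasses \cite{Kirkpatrick1987}.
It predicts that a stationary sampler stays in a state described by the {\it best} fixed point of the SE, even when the Bayes error belongs to a worse one.
Ergodicity should therefore break exactly where the better fixed point appears, at the so-called dynamical threshold \cite{Krzakala2012,Zdeborova2016}.

Rigorous results cover other situations.
For spherical spin glasses the dynamical equations close on the correlation and response functions \cite{BenArous2006,Dembo2020}, and shattering is known in part of the predicted range \cite{ElAlaoui2023}.
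A closed spectral system is also used in \cite{Spiked2026} for Langevin algorithms in a spiked matrix model.
On sparse graphs, relaxation times are related to a correlation length \cite{Montanari2006}.
The closest work on the linear model is that of Fan, Ko, Loureiro, Lu and Shen \cite{Fan2025}.
They derive the replica equations from Langevin dynamics, for i.i.d. matrices, under a log-Sobolev inequality that is uniform in $N$.
That hypothesis rules out the transition.
To our knowledge, the threshold itself has not been established for this model.

We prove the prediction for every prior of finite non-zero variance, every $\sigma_0>0$, and right-orthogonally invariant matrices with a bounded, convergent spectrum.
No mixing hypothesis is made, and the SE may have any number of fixed points.
The sampler uses the true prior and noise level and starts in equilibrium, and $N\to\infty$ is taken before $t\to\infty$.
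We also characterize the best fixed point by a statement about all estimators.

The main step compares two independent runs of a stochastic IST from the same point.
By reversibility their time averages agree.
We show that the information common to the two runs is a Gaussian channel, and that its noise level cannot be below the best fixed point.
Comparison of Dirichlet forms carries this bound to other samplers and to arbitrary estimators.

Several tools are borrowed.
The reduction of first-order algorithms to Gaussian channels follows \cite{Celentano2020} and, in divergence-free form, \cite{Dudeja2024}.
The auxiliary Gaussian variable behind stochastic IST appears in \cite{Figueiredo2003,Marnissi2018}, and is used for functional inequalities in \cite{Bauerschmidt2019}.
The notion of common information is that of G\'acs and K\"orner \cite{Gacs1973}.

Section II sets up the model and the algorithms.
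Section III states and proves the results, Section IV discusses them, and Section V concludes.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\vec{1}$ for the identity matrix.
Scalar functions act on vectors componentwise.
For scalar random variables, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $L^2$, and $\Pi_L$ is the orthogonal projection on a closed subspace $L$.
For a family $R$ of random variables, $L^2(R)$ is the space of square-integrable functions of $R$.
We let $X_0\sim p$, $m_2=\E X_0^2$, and let $Z\sim\mathcal{N}(0,1)$ be independent of $X_0$.

\subsection{Model}

Put $\vec{K}=\sigma_0^{-2}\vec{A}^\top\vec{A}$ and $\vec{b}=\sigma_0^{-2}\vec{A}^\top\vec{y}$.
The posterior is
\begin{equation}
  \mu(d\vec{x})\propto e^{\vec{b}\cdot\vec{x}-\frac12\vec{x}\cdot\vec{K}\vec{x}}\prod_{n=1}^N p(dx_n).
\end{equation}
The following is assumed throughout.

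\begin{assumption}\label{as:model}
  $\vec{A}$, $\vec{x}_0$ and $\vec{\omega}$ are independent, $\sigma_0>0$, and $0<\Var X_0<\infty$.
  The law of $\vec{A}$ is invariant under right multiplication by orthogonal matrices.
  The empirical eigenvalue law of $\vec{K}$ converges weakly, in probability, to the law of a variable $\Lambda$ with $\E\Lambda>0$.
  For a constant $\lambda_+$, the probability of $\vec{K}\preceq\lambda_+\vec{1}$ tends to one.
  \qed
\end{assumption}

Matrices with i.i.d. $\mathcal{N}(0,1/M)$ entries and $M/N\to\delta\in(0,\infty)$ are included.
We condition on $\vec{K}\preceq\lambda_+\vec{1}$ from now on.
This event is independent of $\vec{x}_0$, and off it an estimator may output zero, so no limit below is affected.

\subsection{Orthogonal AMP}

For $\tau>0$, let $\pi_{\tau,r}$ be the law of $X_0$ given $X_0+\tau Z=r$.
Let $m_\tau(r)$ and $V_\tau(r)$ be its mean and variance, and put $e=\mmse(\tau^2)=\E V_\tau(X_0+\tau Z)$.
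Define
\begin{align}
  \eta_\tau(r)&=\frac{m_\tau(r)-er/\tau^2}{1-e/\tau^2}, &
  \Phi(\tau^2)&=\Bigl(\frac1e-\frac1{\tau^2}\Bigr)^{-1}.
\end{align}
Comparison with linear estimation gives $0<\Phi\le\Var X_0$.
We set $\mmse(\infty)=\Phi(\infty)=\Var X_0$.
The orthogonality principle gives $\E[\tau Z\,m_\tau(X_0+\tau Z)]=e$, and hence
\begin{align}
  \E[Z\eta_\tau(X_0+\tau Z)]&=0, \label{eq:df}\\
  \|\eta_\tau(X_0+\tau Z)-X_0\|^2&=\Phi(\tau^2). \label{eq:dferr}
\end{align}
Equation (\ref{eq:df}) is the divergence-free property for the given prior and noise level.
The identities $m_\tau'=V_\tau/\tau^2$ and $\mmse'(\tau^2)=\E V_\tau^2/\tau^4<\infty$ hold for all $\tau>0$ \cite{Guo2011}. They give
\begin{equation}
  \Phi'(\tau^2)=\E[\eta_\tau'(X_0+\tau Z)^2]. \label{eq:Phiprime}
\end{equation}

For $v\ge0$, put $k_v=1/\E[\Lambda/(1+v\Lambda)]$ and
\begin{equation}
  \kappa_v(\lambda)=\frac{k_v}{1+v\lambda},\qquad \Psi(v)=k_v-v .
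\end{equation}
The de-correlation property is $\E[1-\Lambda\kappa_v(\Lambda)]=0$.
With $\alpha_v=\E(1-\Lambda\kappa_v(\Lambda))^2$ and $\beta_v=\E[\Lambda\kappa_v(\Lambda)^2]>0$, direct calculation gives
\begin{equation}
  \Psi(v)=\alpha_v v+\beta_v,\qquad \Psi'(v)=\alpha_v. \label{eq:Psiprime}
\end{equation}

\begin{definition}[OAMP and its SE \cite{Ma2017}]
  From an initial estimate $\vec{u}^{(0)}$ with mean squared error $v_0$ per component, OAMP computes
  \begin{align}
    \vec{r}^{(t)}&=\vec{u}^{(t)}+\kappa_{v_t}(\vec{K})(\vec{b}-\vec{K}\vec{u}^{(t)}),\\
    \vec{u}^{(t+1)}&=\eta_{\tau_t}(\vec{r}^{(t)}),
  \end{align}
  where $\tau_t^2=\Psi(v_t)$ and $v_{t+1}=\Phi(\tau_t^2)$.
  Its output at step $t$ is $m_{\tau_t}(\vec{r}^{(t)})$.
  \qed
\end{definition}

The SE map $\Theta=\Psi\circ\Phi$ is continuous, non-decreasing and bounded, and $\Theta\ge\Psi(0)=1/\E\Lambda$.
It therefore has a smallest fixed point $\tau_*^2>0$, which we call the {\it best fixed point}. We put
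\begin{equation}
  e_*=\mmse(\tau_*^2).
\end{equation}
By minimality,
\begin{equation}
  \Theta(\tau^2)>\tau^2\ \text{ for }\ 0<\tau<\tau_*,\qquad \Theta'(\tau_*^2)\le1. \label{eq:minimal}
\end{equation}

We also need a growth bound.
Choose $\rho$ with $p([-\rho,\rho])\ge1/2$. Bounding the normalizing constant from below gives
\begin{equation}
  \pi_{\tau,r}(|x-r|>u)\le2\exp\frac{(|r|+\rho)^2-u^2}{2\tau^2}. \label{eq:tail}
\end{equation}
Thus $m_\tau$ and $\eta_\tau$ grow at most linearly, locally uniformly in $\tau$.

\subsection{Posterior Samplers}

\begin{definition}[Samplers]\label{def:samplers}
  (i) The {\it Gibbs sampler} redraws each component, at rate one in continuous time, from its conditional law under $\mu$.

  (ii) {\it Stochastic IST} with a constant $c>\lambda_+$ computes
  \begin{equation}
    \vec{r}=\vec{x}^{(t)}+c^{-1}(\vec{b}-\vec{K}\vec{x}^{(t)})+c^{-1}\vec{B}^{1/2}\vec{z}, \label{eq:ist}
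  \end{equation}
  with $\vec{B}=c\vec{1}-\vec{K}$ and a fresh $\vec{z}\sim\mathcal{N}(\vec{0},\vec{1})$.
  It then draws $x_n^{(t+1)}\sim\pi_{1/\sqrt c,\,r_n}$ independently for each $n$.

  (iii) {\it Langevin dynamics} is the diffusion with generator $\nabla^2+\nabla\log\mu\cdot\nabla$.
  It is considered only when $p(dx)=e^{-U(x)}dx$ with $U\in C^2$ and $\sup|U''|<\infty$.
  \qed
\end{definition}

All three are reversible for $\mu$.
To see this for (ii), draw $\vec{x}\sim\mu$ and $\vec{\phi}\sim\mathcal{N}(\vec{B}\vec{x},\vec{B})$.
Given $\vec{\phi}$, the law of $\vec{x}$ is proportional to
$e^{(\vec{b}+\vec{\phi})\cdot\vec{x}-c|\vec{x}|^2/2}\prod_np(dx_n)$.
This is the product measure used in (ii), with $\vec{r}=(\vec{b}+\vec{\phi})/c$.
The transition operator is therefore $Pf=\E[\E[f|\vec{\phi}]\,|\,\vec{x}]$. It is self-adjoint, and $0\le P\le1$.

Each sampler is started at $\vec{x}^{(0)}=\vec{x}_0$.
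Given $(\vec{A},\vec{y})$, this vector has law $\mu$, so the process is stationary.
We study
\begin{equation}
  d_N(t)=\frac1{2N}\E|\vec{x}^{(t)}-\vec{x}^{(0)}|^2 .
\end{equation}
Let $\bar{\vec{x}}$ be the posterior mean, and let $e_N=N^{-1}\E|\vec{x}_0-\bar{\vec{x}}|^2$ be the Bayes error.
The autocovariance of the sampler is
\begin{equation}
  \frac1N\E[(\vec{x}^{(t)}-\bar{\vec{x}})\cdot(\vec{x}^{(0)}-\bar{\vec{x}})]=e_N-d_N(t)\ge0. \label{eq:autocov}
\end{equation}

\subsection{Estimators with a Cue}

\begin{definition}[Cue and sensitivity]
  A {\it cue} $\vec{s}$ is obtained from $\vec{x}_0$ in one of two ways.
  A Gaussian cue adds independent noise of variance $1/\gamma\in(0,\infty)$ to each entry.
  An erasure cue replaces each entry by an erasure symbol, independently with probability $\theta\in(0,1)$.
  The {\it sensitivity} of an estimator $\hat{\vec{x}}$ is
  \begin{equation}
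    \Delta(\hat{\vec{x}})=N^{-1}\E|\hat{\vec{x}}(\vec{A},\vec{y},\vec{s})-\hat{\vec{x}}(\vec{A},\vec{y},\vec{s}')|^2,
  \end{equation}
  where $\vec{s}'$ is a second, independently generated cue of the same $\vec{x}_0$.
  We let $e_N^{\rm cue}(\Delta)$ be the infimum of $N^{-1}\E|\hat{\vec{x}}-\vec{x}_0|^2$ over all measurable $\hat{\vec{x}}$ of sensitivity at most $\Delta$.
  \qed
\end{definition}

The parameters $\gamma$ and $\theta$ do not depend on $N$.

\section{Analysis}

\subsection{Main Results}

\begin{theorem}\label{th:plateau}
  Under Assumption \ref{as:model}, each sampler of Definition \ref{def:samplers} satisfies
  \begin{equation}
    \lim_{t\to\infty}\liminf_{N\to\infty}d_N(t)=\lim_{t\to\infty}\limsup_{N\to\infty}d_N(t)=e_* .
  \end{equation}
  \qed
\end{theorem}

\begin{corollary}\label{cor:threshold}
  (a) If $e_N\to e_{\rm B}$, the autocovariance (\ref{eq:autocov}) tends to the plateau $e_{\rm B}-e_*$ in the same double limit.
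  It vanishes if and only if $e_{\rm B}=e_*$.

  (b) If $\Theta$ has only one fixed point, then $e_N\to e_*$, and the plateau is zero.
  \qed
\end{corollary}

\begin{theorem}\label{th:cue}
  Under Assumption \ref{as:model}, every Gaussian or erasure cue satisfies
  \begin{equation}
    \lim_{\Delta\downarrow0}\liminf_{N\to\infty}e_N^{\rm cue}(\Delta)\ge e_* .
  \end{equation}
  Suppose that the SE started from $v_0=\E\Var(x_{0,1}|s_1)$ converges to $\tau_*^2$, as it does whenever $v_0\le\Phi(\tau_*^2)$.
  Then also $\limsup_Ne_N^{\rm cue}(\Delta)\le e_*$ for every $\Delta>0$.
  \qed
\end{theorem}

The cue itself may be far more accurate than $e_*$.
Theorem \ref{th:cue} says that this extra accuracy cannot be kept without also keeping some of the noise of the cue.

\subsection{The Effective Process}

We first put the one-dimensional description of the dynamics in a form that covers all algorithms at once.
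In law,
\begin{align}
  \vec{K}&=\vec{V}\mathrm{diag}(\vec{\lambda})\vec{V}^\top,\qquad
  \vec{b}=\vec{V}\mathrm{diag}(\vec{\lambda})^{1/2}\tilde{\vec{y}},\notag\\
  \tilde{\vec{y}}&=\mathrm{diag}(\vec{\lambda})^{1/2}\vec{V}^\top\vec{x}_0+\vec{w},
\end{align}
where $\vec{V}$ is Haar distributed, $\vec{w}\sim\mathcal{N}(\vec{0},\vec{1})$, and $\vec{V},\vec{\lambda},\vec{w},\vec{x}_0$ are independent.

We use two probability spaces.
The {\it signal space} carries countably many base variables, namely $X_0$, the cues, and the independent standard Gaussian noises that the algorithms use.
It also carries an independent i.i.d. standard Gaussian sequence, whose closed linear span is denoted by $G$.
The {\it spectral space} carries independent base variables $\Lambda$ and $W\sim\mathcal{N}(0,1)$, and another independent Gaussian sequence with closed span $\tilde G$.
Split the two $L^2$ spaces orthogonally as
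\begin{equation}
  H=D\oplus G,\qquad\tilde H=\tilde D\oplus\tilde G .
\end{equation}
The elements of $D$ and $\tilde D$ are the divergence-free variables. They include all functions of the base variables.
We shall use the following fact on both spaces:
\begin{equation}
  u\in L^2(\text{base},L),\ \ L\subset G\text{ closed}\ \Longrightarrow\ \Pi_Gu\in L. \label{eq:stein}
\end{equation}
It holds because $G\ominus L$ is centered and independent of $u$.

All four summands are separable and infinite-dimensional. Fix any unitary map $O:H\to\tilde H$ with
\begin{equation}
  OD=\tilde G,\qquad OG=\tilde D,
\end{equation}
and put $\Xi=OX_0\in\tilde G$ and $Y=\sqrt\Lambda\,\Xi+W$.

\begin{lemma}\label{lem:limit}
  Consider a computation with a fixed number of steps.
  It starts from the spectral vectors $\vec{\lambda},\vec{w}$, and from signal vectors whose rows are i.i.d. copies of square-integrable functions of the base variables, independent of $(\vec{V},\vec{\lambda},\vec{w})$.
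  A step applies $\vec{V}^\top$ to a signal vector, applies $\vec{V}$ to a spectral vector, or applies a fixed function row by row to vectors of one type.
  Define limit variables by the same steps, with $O$ for $\vec{V}^\top$ and $O^*$ for $\vec{V}$.
  Suppose that each function is Borel, grows at most linearly, and is almost surely continuous at its limit arguments.
  Then, for each type, the joint empirical law of the rows converges in probability, in Wasserstein-2 distance, to the law of the limit variables.
  \qed
\end{lemma}

This is a form of the conditioning argument of \cite{Rangan2019,Takeuchi2020}. A proof is given in the Appendix.

\subsection{Two Auxiliary Lemmas}

The first lemma says that the two halves of the SE cannot be improved.

\begin{lemma}\label{lem:step}
  (a) Let $R\subset\R X_0\oplus G$ be a closed subspace, and suppose that
  \[
    \tau^2=\inf\{\|g\|^2:\ g\in G,\ X_0+g\in R\}\in(0,\infty].
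  \]
  Every $u\in L^2(R)$ has $\|u-X_0\|^2\ge\mmse(\tau^2)$.
  If also $u\in D$, then $\|u-X_0\|^2\ge\Phi(\tau^2)$.

  (b) Let $\Gamma\subset\tilde G$ be a closed subspace with $v=\dist(\Xi,\Gamma)^2>0$.
  If $u\in L^2(\Lambda,Y,\Gamma)$ and $u-\Xi\in\tilde D$, then $\|u-\Xi\|^2\ge\Psi(v)$.
  \qed
\end{lemma}

\begin{IEEEproof}
Two estimators with orthogonal errors, of mean squares $e_1$ and $e_2$, have a convex combination with mean squared error $(1/e_1+1/e_2)^{-1}$.
If $e$ is the least error attainable from the same observations, it follows that $1/e_1\le1/e-1/e_2$.

(a) If $\tau=\infty$, then $R\subset G$ is independent of $X_0$, and the claim is clear.
Otherwise let $r=X_0+g$ attain the infimum.
Then $R=\R r+(R\cap G)$. The space $R\cap G$ is orthogonal to $g$, so it is independent of $(X_0,r)$.
The least error is thus $\mmse(\tau^2)$.
For $u\in D$, the errors $u-X_0\in D$ and $g\in G$ are orthogonal, which gives the second bound.

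(b) The estimator $\Pi_\Gamma\Xi$ has its error in $\tilde G$, with mean square $v$. This error is orthogonal to $u-\Xi$.
Given $\Lambda$ all variables are Gaussian, so the least error is $e=\E[v/(1+v\Lambda)]$.
Finally, $(1/e-1/v)^{-1}=\Psi(v)$.
\end{IEEEproof}

The second lemma identifies the common part of two Gaussian observations.

\begin{lemma}\label{lem:common}
  Let $L_1,L_2$ be closed subspaces of a separable centered Gaussian space independent of $X_0$, and let $L_0=L_1\cap L_2$.

  (a) $L^2(X_0,L_1)\cap L^2(X_0,L_2)=L^2(X_0,L_0)$. The same holds with $X_0$ omitted.

  (b) Let $\ell$ be a bounded linear functional on $L_1$, and write $L^\ell=\{\ell(g)X_0+g:g\in L\}$. Then
  \[
    L^2(L_1^\ell)\cap L^2(X_0,L_2)=L^2(L_0^\ell).
  \]
  \qed
\end{lemma}

\begin{IEEEproof}
In both parts the right side is clearly contained in the left side.

(a) Let $E_i$ be the conditional expectation given $(X_0,L_i)$.
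It maps $h(X_0)e^{g-\|g\|^2/2}$ to the same expression with $\Pi_{L_i}g$ in place of $g$.
Such variables span a dense subspace.
By von Neumann's theorem on alternating projections, $(\Pi_{L_1}\Pi_{L_2})^k\to\Pi_{L_0}$ strongly.
Hence $(E_1E_2)^k\to E_0$ strongly, and a variable fixed by $E_1$ and $E_2$ is fixed by $E_0$.

(b) Let $u$ belong to the left side.
Write $u=F(r_0,r_1)$, where $r_0$ and $r_1$ list the variables $\ell(g)X_0+g$ over orthonormal bases of $L_0$ and $L_1\ominus L_0$.
By (a), $u$ is constant given $(X_0,r_0)$.
Under this conditioning, $r_1$ is a standard Gaussian sequence shifted by a square-summable sequence.
By the Cameron-Martin theorem, its law is equivalent to the unshifted law $\nu$.
So $F(r_0,\cdot)$ equals that constant $\nu$-almost everywhere, and $u=\int F(r_0,\cdot)\,d\nu$ is a function of $r_0$.
\end{IEEEproof}

\subsection{Lower Bound for Stochastic IST}

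For functions $f(\vec{A},\vec{y},\vec{x})\in\R^N$, put $\|f\|_N^2=N^{-1}\E|f(\vec{A},\vec{y},\vec{x}_0)|^2$, with inner product $\langle\cdot,\cdot\rangle_N$.
The transition operators act on the argument $\vec{x}$.
We write $\vec{x}$ also for the coordinate function, so that $\|\vec{x}\|_N^2=m_2$.

\begin{lemma}\label{lem:key}
  For stochastic IST with any $c>\lambda_+$, the limit $d(t)=\lim_Nd_N(t)$ exists, and $\lim_{t\to\infty}d(t)\ge e_*$.
  \qed
\end{lemma}

\begin{IEEEproof}
(i) {\it Two runs have the same time average.}
Run the chain twice from $\vec{x}_0$, with independent noises.
Realize each step by three standard Gaussian vectors:
\begin{align}
  \vec{s}&=\vec{x}^{(t)}+c^{-1/2}\vec{z}_0,\notag\\
  \vec{r}&=\vec{s}+c^{-1}\{\vec{b}-\vec{K}\vec{s}+(\vec{K}\vec{B}/c)^{1/2}\vec{z}_1\}, \label{eq:split}\\
  \vec{x}^{(t+1)}&=Q(\vec{r},\vec{z}_2).\notag
\end{align}
Here $Q(r,z)$ is the quantile of $\pi_{1/\sqrt c,\,r}$ at level $\Pr(Z\le z)$.
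The noise in $\vec{r}$ has covariance $(\vec{B}^2+\vec{K}\vec{B})/c^3=\vec{B}/c^2$, as in (\ref{eq:ist}).

By (\ref{eq:tail}), $Q$ grows at most linearly.
The law $\pi_{1/\sqrt c,\,r}$ is weakly continuous in $r$, so $Q$ is continuous at $(r,z)$ unless $z$ is one of the countably many jumps of $Q(r,\cdot)$.
Since $\vec{z}_2$ is independent of $\vec{r}$, Lemma \ref{lem:limit} applies.
Let $X^{(t)}$ and $X'^{(t)}$ be the limit variables of the two runs.

Each $|\vec{x}^{(t)}|^2/N$ has the law of $|\vec{x}_0|^2/N$, and is thus uniformly integrable.
Hence $\langle\vec{x},P^t\vec{x}\rangle_N$ converges to a limit $C(t)$, and $d(t)=m_2-C(t)$.
Since $0\le P\le1$, $C(t)$ decreases to some $q\ge0$.
Stationarity and reversibility give
\begin{align}
  \langle X^{(i)},X^{(j)}\rangle=\langle X'^{(i)},X'^{(j)}\rangle&=C(|i-j|),\notag\\
  \langle X^{(i)},X'^{(j)}\rangle&=C(i+j).
\end{align}
Consider the averages of $X^{(1)},\dots,X^{(k)}$ and of $X'^{(1)},\dots,X'^{(k)}$.
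As the lengths grow, the inner product of any two such averages tends to $q$, and so does the inner product of each with $X_0$.
Both averages therefore converge in $L^2$ to one variable $F$, and
\begin{equation}
  \|F-X_0\|^2=m_2-q=\lim_{t\to\infty}d(t). \label{eq:F}
\end{equation}

(ii) {\it The information available to the first run.}
Let $\cZ$ and $\cZ'$ be the closed spans of the noises of the two runs.
Let $Z_0\in\cZ$ correspond to $\vec{z}_0$ in the first step.
By (\ref{eq:split}), the first run uses $X_0$ only through $X_0+c^{-1/2}Z_0$ and $Y$.
Let $I$ consist of $X_0+c^{-1/2}Z_0$ and the other noises of this run.
Starting from $R_0=\{0\}$, define increasing closed subspaces
\begin{align}
  S_t&=L^2(I,R_t), & \Gamma_t&=O(S_t\cap D),\notag\\
  \tilde S_t&=L^2(\Lambda,Y,\Gamma_t), & R_{t+1}&=O^*\{\tilde S_t\cap(\R\Xi\oplus\tilde D)\}.\notag
\end{align}
Thus $\Gamma_t\subset\tilde G$ and $R_t\subset\R X_0\oplus G$. We claim that
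\begin{equation}
  a^2\le\|g\|^2\,\E\Lambda\quad\text{if }aX_0+g\in R_t,\ g\in G. \label{eq:snr}
\end{equation}
This is clear for $t=0$.
If it holds for $t$, then $(I,R_t)$ is a Gaussian observation of $X_0$ with precision at most $c+\E\Lambda$.
So $\dist(\Xi,\Gamma_t)\ge\dist(X_0,S_t)>0$.
For $X_0+g\in R_{t+1}$, Lemma \ref{lem:step}(b) applied to $O(X_0+g)$ gives $\|g\|^2\ge\Psi(0)=1/\E\Lambda$.
This proves (\ref{eq:snr}). In particular, $\Pi_GR_t$ is closed.

Let $u\in S_t$. By (\ref{eq:stein}), $\Pi_Gu=\Pi_Gr$ for some $r\in R_t$.
Then $O(u-r)\in\Gamma_t$ and $Or\in\tilde S_t$, so $Ou\in\tilde S_t$.
Next let $u\in\tilde S_t$. By (\ref{eq:stein}), $\Pi_{\tilde G}u=g+a\Xi$ for some $g\in\Gamma_t$.
Then $O^*(u-g)\in R_{t+1}$ and $O^*g\in S_t$, so $O^*u\in S_{t+1}$.

Let $R$ and $\Gamma$ be the closures of $\bigcup_tR_t$ and $\bigcup_t\Gamma_t$.
The bound (\ref{eq:snr}) holds on $R$, and we have shown that
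\begin{equation}
  S:=L^2(I,R)\quad\text{satisfies}\quad OS=L^2(\Lambda,Y,\Gamma).
\end{equation}
Every operation in (\ref{eq:split}) stays within $S$ and $OS$.
Hence $X^{(t)}\in S$ for $t\ge1$, and $F\in S$.

(iii) {\it The information available to the second run.}
Here we allow direct access to $X_0$ and $W$. From $R_0'=\{0\}$, define
\begin{align}
  S_t'&=L^2(X_0,\cZ',R_t'), & \Gamma_t'&=O(S_t'\cap D),\notag\\
  \tilde S_t'&=L^2(\Lambda,W,\Gamma_t'), & R_{t+1}'&=O^*(\tilde S_t'\cap\tilde D).\notag
\end{align}
By (\ref{eq:stein}), $\Pi_GS_t'\subset R_t'$ and $\Pi_{\tilde G}\tilde S_t'\subset\Gamma_t'$.
As in (ii), this gives $OS_t'\subset\tilde S_t'$ and $O^*\tilde S_t'\subset S_{t+1}'$.
With the closed unions $R'\subset G$ and $\Gamma'\subset\tilde G$,
\begin{equation}
  S':=L^2(X_0,\cZ',R'),\qquad OS'=L^2(\Lambda,W,\Gamma').
\end{equation}
We have $\Xi\in\Gamma'$. All $X'^{(t)}$ lie in $S'$, so $F\in S'$.

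(iv) {\it The common part.}
Apply Lemma \ref{lem:common}(b) to $L_1=\cZ\oplus\Pi_GR$ and $L_2=\cZ'\oplus R'$.
Take $\ell(Z_0)=\sqrt c$, $\ell=0$ on the other noises, and $\ell(g)=a$ for $aX_0+g\in R$.
This functional is bounded by (\ref{eq:snr}), and $S=L^2(L_1^\ell)$.
The spaces $\cZ$, $\cZ'$ and $G$ are mutually orthogonal, so $L_1\cap L_2\subset G$. Hence
\begin{equation}
  S\cap S'=L^2(R^\circ),\qquad R^\circ=\{r\in R:\Pi_Gr\in R'\}. \label{eq:common1}
\end{equation}
The observation $X_0+c^{-1/2}Z_0$ has dropped out.

On the spectral space, fix the value of $\Lambda$. Since $\Xi\in\Gamma'$,
\[
  (\R Y+\Gamma)\cap(\R W+\Gamma')=\R Y+\Gamma^\circ,\qquad\Gamma^\circ=\Gamma\cap\Gamma'.
\]
Lemma \ref{lem:common}(a), applied for each value of $\Lambda$, gives
\begin{equation}
  O(S\cap S')=OS\cap OS'=L^2(\Lambda,Y,\Gamma^\circ). \label{eq:common2}
\end{equation}

Let $\tau^2\ge1/\E\Lambda$ be the infimum in Lemma \ref{lem:step}(a) for $R^\circ$, and let $v=\dist(\Xi,\Gamma^\circ)^2$.
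By (\ref{eq:common1}) and (\ref{eq:common2}), $O^*\Gamma^\circ\subset L^2(R^\circ)\cap D$.
Lemma \ref{lem:step}(a) then gives $v\ge\Phi(\tau^2)>0$.
Likewise $OR^\circ\subset L^2(\Lambda,Y,\Gamma^\circ)$, and Lemma \ref{lem:step}(b) gives $\tau^2\ge\Psi(v)$.
Therefore $\tau^2\ge\Theta(\tau^2)$, and (\ref{eq:minimal}) forces $\tau\ge\tau_*$.

Since $F\in L^2(R^\circ)$, we obtain $\|F-X_0\|^2\ge\mmse(\tau^2)\ge e_*$.
With (\ref{eq:F}), this proves the lemma.
\end{IEEEproof}

\subsection{OAMP Started from a Cue}

\begin{lemma}\label{lem:oamp}
  Start OAMP from $u_n^{(0)}=\E[x_{0,n}|s_n]$ or from $u_n^{(0)}=\E X_0$, and let $\hat{\vec{x}}^{(t)}$ be its output.
  Then $N^{-1}\E|\hat{\vec{x}}^{(t)}-\vec{x}_0|^2\to\mmse(\tau_t^2)$.
  If $\tau_t\to\tau_*$, then also $\lim_t\lim_N\Delta(\hat{\vec{x}}^{(t)})=0$.
  \qed
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{lem:limit} to the runs from two cues. Expectations converge, because linear growth gives uniform integrability.
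Suppose that the limit $u_t$ of $\vec{u}^{(t)}$ lies in $D$ and has error $v_t$, as it does for $t=0$.
Write the limit of $\vec{r}^{(t)}$ as $X_0+g_t$. Then
\begin{equation}
  Og_t=(1-\Lambda\kappa_{v_t}(\Lambda))\,O(u_t-X_0)+\sqrt\Lambda\,\kappa_{v_t}(\Lambda)W. \label{eq:linear}
\end{equation}
Here $O(u_t-X_0)\in\tilde G$, so de-correlation gives $Og_t\in\tilde D$.
Thus $g_t\in G$, and $\|g_t\|^2=\tau_t^2$ by (\ref{eq:Psiprime}).
By (\ref{eq:df}), (\ref{eq:dferr}) and (\ref{eq:stein}), $u_{t+1}$ lies in $D$ and has error $v_{t+1}$.
This is the known SE, and it proves the first claim.

Let $\chi_t$ be the correlation coefficient of $g_t$ and its counterpart $g_t'$ in the second run.
By (\ref{eq:linear}),
\[
  \tau_t^2\chi_t=\alpha_{v_t}\langle u_t-X_0,u_t'-X_0\rangle+\beta_{v_t}.
\]
The cues are i.i.d. given $X_0$, so $\chi_0\ge0$.
Expand $\eta_{\tau_t}(X_0+\tau_tZ)-X_0$ in Hermite polynomials of $Z$.
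This gives $\chi_{t+1}=h_t(\chi_t)$, where $h_t$ is a power series with non-negative coefficients and $h_t(1)=1$.

If $\tau_t\to\tau_*$, then $\eta_{\tau_t}(X_0+\tau_tZ)$ converges in $L^2$ by dominated convergence.
So $h_t$ converges uniformly on $[0,1]$ to the corresponding series $h$ at the fixed point.
Put $v_*=\Phi(\tau_*^2)$. Then $h(0)\ge\beta_{v_*}/\tau_*^2>0$, and (\ref{eq:Phiprime}), (\ref{eq:Psiprime}) and (\ref{eq:minimal}) give
\[
  h'(1)=\alpha_{v_*}\E[\eta_{\tau_*}'(X_0+\tau_*Z)^2]=\Theta'(\tau_*^2)\le1 .
\]
By convexity, $h(\chi)\ge\chi$ on $[0,1]$.
Equality at some $\chi<1$ would make $h$ the identity on $[\chi,1]$, hence everywhere, contrary to $h(0)>0$.
Now $\underline\chi=\liminf_t\chi_t$ satisfies $\underline\chi\ge h(\underline\chi)$, so $\chi_t\to1$.
Dominated convergence gives $\|m_{\tau_t}(X_0+g_t)-m_{\tau_t}(X_0+g_t')\|\to0$.
\end{IEEEproof}

If $v_0\le\Phi(\tau_*^2)$, then $\tau_0\le\tau_*$. Monotonicity of $\Theta$ and (\ref{eq:minimal}) then give $\tau_t\uparrow\tau_*$.
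This condition holds for all large $\gamma$ and all small $\theta$.

\subsection{Proofs of the Main Results}

All conditional expectations in this subsection are also conditional on $(\vec{A},\vec{y})$.
The Dirichlet forms of stochastic IST, the Gibbs sampler and Langevin dynamics are
\begin{align}
  \cE_c(f)&=\langle f,(1-P)f\rangle_N=\|f-\E[f|\vec{\phi}]\|_N^2,\notag\\
  \cE_{\rm G}(f)&=\textstyle\sum_n\|f-\E[f|\vec{x}_{\setminus n}]\|_N^2,\\
  \cE_{\rm L}(f)&=\textstyle\sum_n\|\partial f/\partial x_n\|_N^2,\notag
\end{align}
where $\vec{x}_{\setminus n}$ omits the $n$th entry and the norm also averages over auxiliary variables.

{\it Slow functions cannot beat $e_*$.}
Since $0\le1-P^j\le1$ and $1-P^j\le j(1-P)$, we have
$|\langle f,(1-P^j)\vec{x}\rangle_N|\le\sqrt{jm_2\cE_c(f)}$.
Also $\|f\|_N^2-2\langle f,P^j\vec{x}\rangle_N\ge-\|P^j\vec{x}\|_N^2$. Therefore
\begin{equation}
  \|f-\vec{x}\|_N^2\ge d_N(2j)-2\sqrt{jm_2\cE_c(f)},
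\end{equation}
with $d_N$ that of stochastic IST.
Fix $c>\lambda_+$ and $\epsilon>0$, and choose $j$ by Lemma \ref{lem:key}.
We obtain $\zeta>0$ such that, for all large $N$ and all square-integrable $f$,
\begin{equation}
  \cE_c(f)\le\zeta\ \Longrightarrow\ \|f-\vec{x}\|_N^2\ge e_*-\epsilon. \label{eq:slow}
\end{equation}

{\it Comparison of the samplers.}
Given $\vec{\phi}$, the entries of $\vec{x}$ are independent. The Efron-Stein inequality gives
\begin{equation}
  \cE_c(f)\le\textstyle\sum_n\|f-\E[f|\vec{x}_{\setminus n},\vec{\phi}]\|_N^2\le\cE_{\rm G}(f). \label{eq:cG}
\end{equation}
In the Langevin case, take $c\ge1+\sup|U''|$.
The law of $\vec{x}$ given $\vec{\phi}$ is then $1$-strongly log-concave, and its Poincar\'e inequality gives
\begin{equation}
  \cE_c(f)\le\cE_{\rm L}(f). \label{eq:cL}
\end{equation}

{\it From estimators to slow functions.}
Let $\hat{\vec{x}}$ be square-integrable, and let $f(\vec{A},\vec{y},\vec{x})$ be its mean over a cue generated from $\vec{x}$. Then
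\begin{equation}
  \|f-\vec{x}\|_N\le\|\hat{\vec{x}}-\vec{x}\|_N,\qquad2\|\hat{\vec{x}}-f\|_N^2=\Delta(\hat{\vec{x}}). \label{eq:mean}
\end{equation}

For an erasure cue, let $\iota_n$ indicate that entry $n$ is erased, and let $f_n$ be the mean of $\hat{\vec{x}}$ given $\vec{x}$ and $\iota_n=1$.
Then $f_n$ does not depend on $x_n$, and $f_n-f=\theta^{-1}\E[(\iota_n-\theta)\hat{\vec{x}}\,|\,\vec{x}]$.
The variables $\iota_n-\theta$ are centered and orthogonal, with variance $\theta(1-\theta)$. Bessel's inequality gives
\begin{equation}
  \cE_{\rm G}(f)\le\textstyle\sum_n\|f_n-f\|_N^2\le\Delta(\hat{\vec{x}})/\theta. \label{eq:erasure}
\end{equation}

For a Gaussian cue, take $c\ge\lambda_++\gamma$.
The vector $\vec{B}^{-1}\vec{\phi}$ is $\vec{x}$ plus Gaussian noise of covariance $\vec{B}^{-1}\preceq\gamma^{-1}\vec{1}$.
The cue can thus be generated from $\vec{\phi}$ by adding independent noise, and
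\begin{equation}
  \cE_c(f)\le\|f-\hat{\vec{x}}\|_N^2\le\Delta(\hat{\vec{x}}). \label{eq:gauss}
\end{equation}
Write $\vec{s}=\vec{x}+\gamma^{-1/2}\vec{z}$.
If $\hat{\vec{x}}$ grows at most linearly in $\vec{s}$, then $f$ is smooth, with $\partial f/\partial x_n=\sqrt\gamma\,\E[z_n\hat{\vec{x}}\,|\,\vec{x}]$.
Bessel's inequality now gives
\begin{equation}
  \cE_{\rm L}(f)\le\gamma\Delta(\hat{\vec{x}}). \label{eq:gaussL}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:cue}]
Small sensitivity makes $\cE_c(f)$ small, uniformly in $N$.
For a Gaussian cue this is (\ref{eq:gauss}). For an erasure cue it follows from (\ref{eq:cG}) and (\ref{eq:erasure}).
The lower bound then follows from (\ref{eq:slow}) and (\ref{eq:mean}).
The upper bound is Lemma \ref{lem:oamp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:plateau}]
Let $P_t$ and $\cE$ be the semigroup and the Dirichlet form of the sampler.
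Then $d_N(t)=\langle\vec{x},(1-P_t)\vec{x}\rangle_N$, which is non-decreasing in $t$.

The lower bound for stochastic IST is Lemma \ref{lem:key}.
For the other two samplers, put $f=P_t\vec{x}$. The spectral theorem gives
\[
  \cE(f)\le m_2/t,\qquad\|f-\vec{x}\|_N^2\le d_N(t).
\]
By (\ref{eq:cG}) or (\ref{eq:cL}), together with (\ref{eq:slow}), $\liminf_Nd_N(t)\ge e_*-\epsilon$ for all large $t$.

For the upper bound, apply the triangle inequality to the seminorm $\langle\cdot,(1-P_t)\,\cdot\rangle_N^{1/2}$:
\begin{equation}
  \sqrt{d_N(t)}\le\|\vec{x}-f\|_N+\sqrt{t\,\cE(f)}.
\end{equation}
Let $f$ be the mean of the OAMP output $\hat{\vec{x}}^{(k)}$ over a cue with $v_0\le\Phi(\tau_*^2)$.
For the Gibbs sampler and stochastic IST, use an erasure cue with (\ref{eq:cG}) and (\ref{eq:erasure}).
For Langevin dynamics, use a Gaussian cue with (\ref{eq:gaussL}).
Keep $t$ fixed, and let $N\to\infty$ and then $k\to\infty$.
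Lemma \ref{lem:oamp} and (\ref{eq:mean}) give $\limsup_Nd_N(t)\le e_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:threshold}]
Theorem \ref{th:plateau} and (\ref{eq:autocov}) give (a), and also $\liminf_Ne_N\ge e_*$.
If the fixed point is unique, the SE converges to it from $v_0=\Var X_0$.
OAMP without a cue then gives $\limsup_Ne_N\le e_*$, by Lemma \ref{lem:oamp}.
\end{IEEEproof}

\section{Discussion}

In \cite{Mimura2018}, the divergence-free property is a condition on the algorithm, and it makes the response vanish at every step.
Here the samplers do not have this property, and we never solve for their response.
We use the splitting $H=D\oplus G$ to describe everything that they can compute.
The scalar recursion returns in (\ref{eq:common1}) and (\ref{eq:common2}), which show that the common part of two runs must reproduce itself without help from the starting point.

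For i.i.d. $\mathcal{N}(0,1/M)$ matrices, the fixed points of $\Theta$ are the solutions of
\begin{equation}
  \tau^2=\sigma_0^2+\delta^{-1}\mmse(\tau^2), \label{eq:amp}
\end{equation}
by the Marchenko-Pastur equation.
Reeves and Pfister \cite{Reeves2019} proved that $e_N$ converges to the error at the solution minimizing the replica potential, wherever that error is continuous in $\delta$.
They assume a finite fourth moment and a single-crossing condition.
In that setting, Corollary \ref{cor:threshold} says that the plateau is positive exactly when (\ref{eq:amp}) has a solution below the minimizing one.
This is the predicted criterion.

The plateau can be large.
Take the uniform prior on $\{\pm1\}$, $\delta=0.01$ and $\sigma_0^2=0.02$.
Since $\mmse(\tau^2)\le e^{-1/(2\tau^2)}$, equation (\ref{eq:amp}) has a solution below $0.04$, and $e_*<4\times10^{-6}$.
The mutual information per component is asymptotically at most $\frac\delta2\ln(1+1/(\delta\sigma_0^2))<0.043$.
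Pinsker's inequality then gives $\liminf_Ne_N>0.91$.
For large $N$, a stationary run of any fixed length thus understates the posterior variance by a factor of more than $10^5$.

Corollary \ref{cor:threshold}(b) contains, as a by-product, the Bayes optimality of OAMP at a unique fixed point.
For orthogonally invariant matrices, the replica formula for the Bayes error was obtained in \cite{Li2024} under a high-temperature condition.

The results have two main limits.
First, they concern a stationary start and a fixed time as $N\to\infty$.
A zero plateau does not bound the mixing time from an arbitrary start.
A positive plateau shows that the relaxation time diverges with $N$, but we do not prove the expected exponential rate.
Second, the proof uses that $\vec{x}_0$ is a posterior sample, so it does not cover a mismatched prior or noise level.

\section{Summary}

We considered linear models with Gaussian noise, a known i.i.d. prior of finite variance, and right-orthogonally invariant matrices with a bounded, convergent spectrum.
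For three stationary posterior samplers, with the large system limit taken first, the long-time displacement is given by the best fixed point of the SE of OAMP.
Whenever the Bayes error converges, this gives the exact condition for a positive correlation plateau.
The same fixed point bounds the error of every estimator that is insensitive to the noise of a Gaussian or erasure cue, and OAMP attains the bound from a sufficiently accurate cue.

\appendix
\subsection{Proof of Lemma \ref{lem:limit}}

We use induction on the steps. All convergence is in probability.

In the limit we maintain a finite-dimensional space $E=(E\cap D)\oplus(E\cap G)$, initially $\{0\}$.
The signal variables obtained so far, including those of $E$, are functions of the base variables and $E\cap G$.
The spectral variables, including those of $OE$, are functions of $\Lambda$, $W$ and $OE\cap\tilde G$.

At finite $N$ we maintain revealed pairs $(\vec{u}_j,\tilde{\vec{u}}_j)$ with $\tilde{\vec{u}}_j=\vec{V}^\top\vec{u}_j$. Their limits are a basis of $E$ and its image under $O$.
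We also maintain a proxy for each computed vector.
It lies within $o(\sqrt N)$ of that vector, and it is a function of the initial vectors and the revealed pairs.
The induction hypothesis is the asserted convergence for the proxies and the pairs together.
Initially it holds by the law of large numbers.

Each multiplication that we reveal is applied to a function of data already revealed.
Given those data, $\vec{V}$ is therefore uniform among the orthogonal matrices with $\vec{V}^\top\vec{u}_j=\tilde{\vec{u}}_j$ for all $j$.

For a row-wise step, apply the function to the proxies.
The joint empirical law of the true arguments and their proxies converges to that of two identical copies of the limit arguments.
Almost sure continuity and linear growth preserve Wasserstein-2 convergence.
This gives the convergence of the new proxy, and shows that it is within $o(\sqrt N)$ of the new vector.

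Now let the step apply $\vec{V}^\top$ to a vector with proxy $\vec{u}$ and limit $u$.
Write $\vec{u}=\sum_ja_j\vec{u}_j+\vec{u}^\perp$, with $\vec{u}^\perp$ orthogonal to all $\vec{u}_j$.
The normalized Gram matrix of the $\vec{u}_j$ has a non-singular limit.
So the $a_j$ converge to the coordinates of $\Pi_Eu$, and $\vec{u}^\perp$ has the limit $u^\perp=u-\Pi_Eu$.

If $u^\perp=0$, take $\sum_ja_j\tilde{\vec{u}}_j$ as the new proxy and reveal nothing.

Otherwise, reveal the pair $(\vec{u}^\perp,\vec{V}^\top\vec{u}^\perp)$ and take $\vec{V}^\top\vec{u}$ as the proxy.
Conditionally, $\vec{V}^\top\vec{u}^\perp$ is uniform on the sphere of radius $|\vec{u}^\perp|$ in a subspace of bounded codimension.
Up to $o(\sqrt N)$, it equals $\|u^\perp\|$ times an independent standard Gaussian vector.
Its limit is thus a centered Gaussian of variance $\|u^\perp\|^2$, independent of the earlier spectral variables.

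The variable $Ou^\perp$ has the same description.
Indeed, (\ref{eq:stein}) gives $\Pi_Gu^\perp\in E\cap G$, while $u^\perp$ is orthogonal to $E$. Hence $u^\perp\in D$.
So $Ou^\perp$ lies in $\tilde G$ and is orthogonal to $OE\cap\tilde G$.
It is therefore a centered Gaussian of variance $\|u^\perp\|^2$, independent of the earlier spectral variables.
Adding $u^\perp$ to $E$ restores the induction hypothesis.

A multiplication by $\vec{V}$ is treated in the same way, with the two spaces exchanged.
\qed

\end{document}
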